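# On the Worst-Case Hitting Time of the Modified Electromagnetism-like Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birbil, Fang and Sheu added a perturbed point to the electromagnetism-like method (EM) to make it explore the whole feasible box. Each component force on this point is reversed with probability $\nu$. We show how slow the exploration can be when the method runs without local search from $m$ independent uniform points. The results involve an explicit rate $I(\nu)$, which is positive unless $\nu=1/\sqrt2$. In dimension one, if the $\varepsilon$-optimal set has relative length $v$, the worst-case expected hitting time is $(1-v)^me^{I(\nu)m+o(m)}$. In dimension $n\to\infty$, with $n<m\le e^{o(\sqrt n)}$, we construct smooth functions with a large plateau that pure random search minimizes in $O(mn)$ expected evaluations. With probability tending to one, EM needs at least $e^{(I(\nu)-o(1))m}$ iterations on them. For $\nu=1/\sqrt2$ it needs at least $e^{c\sqrt n}$, and so does a provably convergent variant whose perturbed direction is uniformly random.

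**Key words:** electromagnetism-like method, hitting time, lower bound, population size, large deviations

## 1. Introduction

A stochastic method for global optimization is often justified by showing that it eventually visits every region of positive volume [12]. Pure random search has this property too. The value of such a guarantee therefore depends on the waiting time.

We study this waiting time for the electromagnetism-like method of Birbil and Fang [1], which minimizes a function $f$ over a box $S\subset\mathbb R^n$ using $m$ points that attract and repel one another. Let
$$B^*_\varepsilon=\{x\in S: f(x)\le \min_S f+\varepsilon\},$$
and let the *hitting time* $T$ be the first $t\ge0$ at which a point of the population lies in $B^*_\varepsilon$.

Birbil, Fang and Sheu [2] observed that EM can be trapped on a monotone slope in dimension one. Their remedy is to reverse each force acting on one point with probability $\nu$. Their analysis takes $m=n+1$ and derives a bound on the success probability of an iteration that does not involve $m$. This bound is then turned into an estimate of $ET$. It is natural to ask whether the estimate can be improved to something comparable with random search.

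There are several negative results for other methods. Lehre and Witt [9] exhibit infinite expected hitting times for particle swarms. Huang and Zhang [8] identify parameters for which probabilistic direct search fails to converge. Vrabel [15] refutes a convergence claim for a swarm method by starting it in an invariant subspace. Closer to our subject, Chen et al. [3] and He and Yao [6] show that a larger population can harm a discrete evolutionary algorithm. Helwig and Wanka [7] show that uniformly initialized swarm particles tend to leave a high-dimensional box. We know of no published lower bound on the hitting time of EM.

We prove two results for the method of [2] without local search, started from independent uniform points. Both involve the rate
$$I(\nu)=-\log\min_{\theta\in\mathbb R}\frac{1+e^\theta-2\cosh(\nu\theta)}{\theta},\tag{1}$$
where the fraction equals 1 at $\theta=0$. This rate vanishes only at $\nu=1/\sqrt2$.

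Theorem 1 gives the exact exponential rate in $m$ of the worst-case expected hitting time in dimension one. In that dimension, a bound independent of $m$ exists for all target lengths if and only if $\nu=1/\sqrt2$. For smaller $\nu$, the worst-case rate is approached on the monotone slopes that the perturbation was designed for.

Theorem 2 concerns typical runs in high dimension, for $n<m\le e^{o(\sqrt n)}$. It shows that on a smooth plateau function, no fixed $\nu$ brings EM within a polynomial factor of random search. The population keeps full rank and its points stay far apart, but they lock near distinct vertices of the box. The rule that perturbs the point *farthest* from the best helps to keep them there, because a point that moves inward soon stops being perturbed.

Section 2 recalls the method. Sections 3 and 4 contain the two theorems, and Section 5 concludes.

## 2. Review of the Modified EM

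### 2.1. FORCES AND MOVEMENT

We study Algorithm 5 of [2]. The population consists of distinct points $x^1,\dots,x^m$. One point of least value is the *best* point, and it is replaced only by a strictly better one. The *perturbed* point $x^p$ is the one farthest from the best. Remaining ties go to the least index. The other points are called *free*. The charges are
$$q^j=\exp\Big(-n\,\frac{f(x^j)-f(x^{best})}{\sum_l\,(f(x^l)-f(x^{best}))}\Big).\tag{2}$$
If all values coincide we set $q^j=1$. Our lower bounds do not use this convention.

Up to a positive factor, the force on $x^i$ is
$$F^i=\sum_{j\ne i}\xi^i_j\,\sigma_{ij}\,q^j\,\frac{x^i-x^j}{\|x^i-x^j\|_2^2},\tag{3}$$
where $\sigma_{ij}=1$ if $f(x^j)\ge f(x^i)$, and $\sigma_{ij}=-1$ otherwise. For a free point, $\xi^i_j=1$. For the perturbed point, Algorithm 4 of [2] draws a uniform number in $(0,1)$ for each $j$ and changes its sign if it is below $\nu$. Thus the multipliers $\xi_j=\xi^p_j$ are independent and uniform on $(-\nu,0)\cup(\nu,1)$.

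The best point stays in place, as does a point with zero force. On $S=[-1,1]^n$, every other point moves to
$$x^i+\lambda\, V\big(x^i,F^i/\|F^i\|_2\big),\qquad V(x,u)_k=u_k-|u_k|\,x_k,\tag{4}$$
with independent step lengths $\lambda$ uniform on $(0,1)$.

A *uniform start* consists of $m$ independent uniform points. From such a start, with $m>n$, the points almost surely remain distinct and of rank $n$, as [2] assumes. Indeed, given the directions, the relevant determinants and squared distances are polynomials in the step lengths that do not vanish at zero.

We also consider the *isotropic variant*. It differs only in that the direction of $F^p$ is drawn uniformly from the sphere.

### 2.2. THE MULTIPLIERS

We have
$$\mu:=E\xi_j=\tfrac12-\nu^2,\qquad E\xi_j^2=\tfrac13 .$$
The fraction in (1) is $Ee^{\theta\xi_j}$. From now on $\nu\in(0,1)$ is fixed, $I=I(\nu)$, and $\theta$ is the minimizer in (1). If $\mu=0$, then $\theta=I=0$. Otherwise $\theta\mu<0$ and $I>0$, and Markov's inequality gives, for $\Xi=\sum_{j\ne p}\xi_j$,
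$$P\{\operatorname{sgn}(\mu)\,\Xi\le z\}\le e^{-I(m-1)+|\theta|z}.\tag{5}$$
The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\nu$. We abbreviate "with probability tending to one" to w.h.p.

## 3. The Exact Rate in Dimension One

Here we rescale $S$ to $[0,1]$. A moving point then jumps to a uniform position between itself and the endpoint indicated by its force. The first lemma uses Cramér's change of measure [4].

**LEMMA 1.** *From any population, the perturbed point lands in a given measurable set of length $v$ with probability at least $c\,v\,e^{-Im-C|\theta|\sqrt m}$.*

*Proof.* By (3), $F^p=\sum_j w_j\xi_j$ with nonzero real $w_j$. Define a probability measure $Q$ by $dQ/dP=e^{\theta\Xi+I(m-1)}$. Under $Q$ the $\xi_j$ are independent, identically distributed, bounded and centered. Hence $X=\pm F^p$ satisfies $E_QX=0$ and $E_QX^4\le C(E_QX^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,
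$$Q\{X>0\}\ge\frac{(E_Q|X|)^2}{4E_QX^2}\ge\frac{(E_QX^2)^2}{4E_QX^4}\ge c .$$
Chebyshev's inequality gives $Q\{X>0,\ |\Xi|\le C\sqrt m\}\ge c/2$ for large $C$. So under $P$ each direction has probability at least $ce^{-Im-C|\theta|\sqrt m}$. Given the direction, the new position has density at least 1 on that side. □

For $\nu<1/\sqrt2$, the next lemma covers the mirror image of the example in [2, Section 3.1].

**LEMMA 2.** *Let $0<a<a'<1$. Let $f$ be continuous on $[0,1]$ and strictly increasing on $[0,a]$, with $B^*_\varepsilon\subset(a,1]$. If $\nu>1/\sqrt2$, assume also that $f\ge f(a)$ on $[a',1]$. From a uniform start,*
$$ET\ge a^m e^{Im-o(m)}\qquad(m\to\infty).$$

*Proof.* If $\mu=0$, use $P\{T\ge1\}\ge a^m$. Suppose $\mu\neq0$, fix a small $\eta>0$, and put
$$t_0=\lceil\sqrt m\,\rceil,\qquad H=\lfloor e^{(I-4|\theta|\eta)m}\rfloor .$$
Call a population *ordered* if its values increase strictly from left to right. In that case the leftmost point is the best and the rightmost is perturbed. Every free point moves left, because all its component forces point left.

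*Step 1: an isolated point follows the mean.* In an ordered population,
$$-x^pF^p=\sum_{j\ne p}\xi_j\,\frac{q^j}{1-x^j/x^p}.\tag{6}$$
Call $x^p$ *isolated* if $x^j\le\eta x^p$ for all $j\ne p$. By (2), $\sum_j(1-q^j)\le1$. For an isolated point, (6) therefore differs from $\Xi$ by at most $2\eta m+1\le3\eta m$.

By (5), w.h.p. $\operatorname{sgn}(\mu)\Xi>3\eta m$ in all of the first $H$ iterations. Call this event $\mathcal E_1$. On $\mathcal E_1$, an isolated point moves left if $\mu>0$ and right if $\mu<0$.

*Step 2: the other points descend at almost unit speed.* Define the *depth* of $x$ as $-\log x$. We keep label $m$ on the rightmost point by exchanging two labels when necessary. An exchange lowers the depth of label $m$ and raises that of the other label.

A left move of label $i$ at iteration $l$ adds a standard exponential variable $\zeta_{il}$ to its depth. We draw these variables independently in advance and take the step lengths of right moves from separate sequences. Let $\mathcal E_2$ be the event that, for all $i$, all $t\ge t_0$ and all $r\le t$,
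$$\Big|\sum_{l<r}(\zeta_{il}-1)\Big|\le\eta t,\qquad \sum_{l<r}\max_j\zeta_{jl}\le\eta(m-1)r .$$
The first condition fails with probability at most $m\sum_{t\ge t_0}2te^{-c\eta^2t}$. By the maximal ergodic inequality, the second fails with probability at most $(1+\log m)/(\eta(m-1))$. So $\mathcal E_2$ holds w.h.p.

Assume $\mathcal E_2$, and suppose that the population is ordered up to time $t\ge t_0$. In each iteration all labels below $m$ move left, except one. At any time $r\le t$ their average depth is thus at least $r-2\eta t$, and so is the depth of the best point. If label $i<m$ was last the best at time $r<t$, it has since gained at least $t-r-1-2\eta t$. If it was never the best, it has gained at least $t-\eta t$. Hence
$$\text{every label } i<m \text{ has depth at least }(1-5\eta)t\text{ at time }t.\tag{7}$$

*Step 3: the case $\mu<0$.* With probability at least $(1-a')a^{m-1}$, one point starts in $(a',1)$ and the others in $(0,a)$. As long as the perturbed point moves right, the population stays ordered and misses $B^*_\varepsilon$. The weights in (6) then lie in $[1/e,\ a'/(a'-a)]$. By Hoeffding's inequality, w.h.p. the first $t_0$ perturbed moves go right. Afterwards the point is isolated by (7), and it keeps moving right on $\mathcal E_1$. Thus
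$$ET\ge(1-o(1))(1-a')a^{m-1}H,$$
and we let $\eta\to0$.

*Step 4: the case $\mu>0$.* Now the perturbed point can catch up with the others and be thrown to the right. We show that this happens rarely. Call a right move *early* if it occurs before $t_0$, and *late* otherwise. Use one sequence of step lengths for each kind, in order of occurrence. Put $R=\lceil Im/\log(1/(8\eta))\rceil$, and impose three more conditions:

- all points start in $(0,a-\eta)$;
- the first $t_0$ early step lengths are at most $\eta/t_0$;
- the first $R$ late step lengths lie in $[a/4,a/2]$.

These three events, $\mathcal E_1$ and $\mathcal E_2$ are independent. On their intersection, all points stay in $(0,a)$ until $t_0$.

A late right move at time $t<H$ requires a non-isolated point. By (7), its depth is at least $(1-5\eta)t-\log(1/\eta)$. For large $m$, each of the first $R$ late moves thus starts below $a/4$ and ends in $[a/4,3a/4]$.

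If one of these moves occurs at time $r$ and the next late move occurs at time $t<H$, then
$$(1-5\eta)t-\log(1/\eta)\le\log(4/a)+t-r+2\eta t .$$
For large $m$ this gives $r\le8\eta t$. Since $(8\eta)^{-R}\ge H$, there is no $(R+1)$-st late move before $H$. All points therefore remain in $(0,a)$ until $H$, and
$$ET\ge(1-o(1))\,H\,(a-\eta)^m(\eta/t_0)^{t_0}(a/4)^R .$$
Take logarithms, divide by $m$, and let $m\to\infty$ and then $\eta\to0$. □

**THEOREM 1.** *Let $n=1$ and $v\in(0,1)$. Let $W_m(v)$ be the supremum of $ET$, from a uniform start, over all continuous $f$ and $\varepsilon>0$ for which $B^*_\varepsilon$ has relative length $v$. Then*
$$\lim_{m\to\infty}\frac1m\log W_m(v)=I(\nu)+\log(1-v).$$
*If $\nu=1/\sqrt2$, then $ET\le C/v$ for every such problem, every $m\ge2$ and every start.*

*Proof.* A uniform start misses $B^*_\varepsilon$ with probability $(1-v)^m$. From any population, Lemma 1 bounds the expected remaining time by $Cv^{-1}e^{Im+C|\theta|\sqrt m}$. This proves both upper bounds. For each $a<1-v$ there is a function as in Lemma 2 whose $\varepsilon$-optimal set is an interval of length $v$. Letting $a\uparrow1-v$ proves the lower bound. □

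## 4. Lower Bounds in High Dimension

### 4.1. NOTATION AND ASSUMPTIONS

Let $S=[-1,1]^n$ and $n\to\infty$, with
$$m\ge n+1,\qquad \log m=o(\sqrt n).\tag{8}$$
We use the normalized inner product $\langle x,y\rangle=\frac1n\sum_kx_ky_k$ and its norm $\|\cdot\|$. With $h=n^{-1/2}$ and $U^i=F^i/\|F^i\|$, the move (4) becomes $x^i+h\lambda V(x^i,U^i)$. Note that $\|V(x,U)\|\le2\|U\|$ and
$$\|V(x,U)-V(x',U')\|\le2\|U-U'\|+\max_k|U'_k|\,\|x-x'\|.\tag{9}$$

Let $\Gamma=\{x:|\|x\|^2-\frac13|<2n^{-3/4}\}$. Let $f_0$ be a smooth function of $\|x\|^2$ with values in $[\frac12,1]$. We require $f_0=1$ outside $\Gamma$, and $f_0=\frac12$ where $|\|x\|^2-\frac13|\le n^{-3/4}$. This thin groove serves only to keep the denominator in (2) positive.

Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1/n,\infty)$. With $k_0=\lceil\log_2(mn)\rceil$, our objective is
$$f(x)=f_0(x)\Big(1-\chi\big(\tfrac12-\|x\|^2\big)\prod_{k\le k_0}\chi(x_k)\Big).\tag{10}$$
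Its minimum 0 is attained on a fraction at least $(1-o(1))2^{-k_0}\ge1/(3mn)$ of the box. We have $f=f_0\ge\frac12$ outside
$$A=\{x:\|x\|^2<\tfrac12,\ x_1,\dots,x_{k_0}>0\}.$$

The runs on $f$ and $f_0$ agree until a point enters $A$. In Sections 4.2 and 4.3 we study the run on $f_0$ from a uniform start. There are four cases: $\mu>0$, $\mu<0$, $\mu=0$, and the isotropic variant.

By the Berry–Esseen theorem, both $\Gamma$ and $\{f_0=\frac12\}$ have relative volume $\Theta(n^{-1/4})$. So w.h.p. the initial best point $b$ has value $\frac12$ and is never replaced. We call the other points *mobile*.

Suppose that at most $mn^{-1/5}$ points lie in $\Gamma$, as holds initially w.h.p. Then all charges lie in $[e^{-2},1]$. The points outside $\Gamma$ share one charge and repel every point. For any $r>0$ we may thus rescale (3) to
$$F^i=\frac1m\sum_{j\ne i}\xi^i_j\,v^{ij},\qquad v^{ij}=2r^2a_{ij}\frac{x^i-x^j}{\|x^i-x^j\|^2},\tag{11}$$
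where $|a_{ij}|\le e^2$, and $a_{ij}=1$ if $x^j\notin\Gamma$. We write $\bar\xi^i=\frac1m\sum_{j\ne i}\xi^i_j$.

Besides classical inequalities, we use two published facts.

- An $m\times n$ matrix of independent fair signs, with $m\ge n$, has operator norm at most $C\sqrt m$ w.h.p. [14, Theorem 4.4.5].
- If $\xi$ has independent centered coordinates in $[-1,1]$ and $M$ has Frobenius norm at most $\phi$, then
$$P\{|\xi^\top M\xi-E\xi^\top M\xi|>z\}\le2e^{-c\min(z^2/\phi^2,\ z/\phi)}.\tag{12}$$
This follows from the Hanson–Wright inequality [11].

### 4.2. EXPANSION TOWARD THE VERTICES

We compare the points with independent copies of a mean-field trajectory, in the manner of [13]. Define odd functions on $[-1,1]$ by
$$\phi_0(z)=z,\qquad\phi_{t+1}=\phi_t+\frac h{2r_t}\phi_t(1-|\phi_t|),\qquad r_t^2=\int_0^1\phi_t^2 .$$
By induction, $r_t^2\in[\frac13,1]$, and for $z\in[0,1]$,
$$\phi_t(z)\ge z,\qquad(1-z)(1-h)^t\le1-\phi_t(z)\le e^{-zht/2}.\tag{13}$$
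Let $y^i(t)=\phi_t(x^i(0))$, with $\phi_t$ applied coordinatewise, and let $g^i=V(y^i,y^i/r_t)$. Then $y^i(t+1)=y^i(t)+\frac h2g^i(t)$. Let $d_t$ be the maximum of $\|x^i(t)-y^i(t)\|$ over mobile $i$.

**LEMMA 3.** *Fix $\tau>0$ and let $t_1=\lfloor\tau\sqrt n\rfloor$. In all four cases, $\max_{t\le t_1}d_t\to0$ in probability.*

*Proof.* Constants in this proof may depend on $\tau$. We write $O^*(d_t)$ for a term of norm at most $Cd_t+o(1)$.

Hoeffding's inequality and a union bound show that w.h.p., uniformly in $t\le t_1$, $i\ne j$ and $k$,
$$\|y^i\|=r_t+o(1),\qquad\langle y^i,y^j\rangle=o(1),\qquad\langle y^i,g^i\rangle\ge c,\tag{14}$$
$$\frac1m\sum_ly^l_k=o(1),\qquad\frac1m\sum_l(y^l_k)^2=r_t^2+o(1).\tag{15}$$
The last part of (14) uses (13).

Likewise $\langle x^j(0),\Phi(y^i)\rangle=o(1)$ for all $i\ne j$ and a fixed number of uniformly bounded deterministic functions $\Phi$, which may depend on $t$. In particular, for mobile $i$,
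$$\langle b,\Phi(y^i)\rangle=o(1).\tag{16}$$
We need this for $\Phi(y)=y$, $y|y|$ and $y\psi(y)$, with $\psi$ as in Step 2. We condition on a start with these properties.

Fix a small $\eta>0$. Stop the process at $t_1$, or earlier if $d_t>\eta$ or if more than $mn^{-1/5}$ points lie in $\Gamma$. Steps 1 and 2 concern times before stopping.

*Step 1: the forces.* Take $r=r_t$ in (11). By (14) and (16), the vectors $v^{ij}$ are bounded, and $v^{ij}=y^i-y^j+O^*(d_t)$ for all but $o(m)$ indices $j$. Also (14) gives $\|\frac1m\sum_jc_jy^j\|=o(1)$ whenever all $|c_j|\le1$. Hence
$$F^i=\bar\xi^i\,y^i+O^*(d_t).\tag{17}$$
By (9), every free point satisfies
$$V(x^i,U^i)=g^i+O^*(d_t).\tag{18}$$
If $\mu>0$, then w.h.p. $\bar\xi^p=\mu+o(1)$ at all times up to $t_1$, and (18) holds for the perturbed point too.

For a free point and small $\eta$, the derivative of $\lambda\mapsto\|x^i+h\lambda V\|^2$ is at least $2h\langle x^i,V\rangle\ge ch$. So the free points land in $\Gamma$ independently, each with probability $O(n^{-1/4})$. By Hoeffding's inequality, w.h.p. the count in $\Gamma$ never causes stopping.

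*Step 2: in the other three cases, perturbation reduces the distance from $b$.* With expectations conditional on the past, we claim that
$$E\langle x^p-b,\ V(x^p,U^p)\rangle\le-c.\tag{19}$$
We shall find a vector $\tilde U$ with $E\|U^p-\tilde U\|=O^*(d_t)$ such that, uniformly in $k$,
$$E\tilde U_k=-\alpha y^p_k+o(1),\qquad E|\tilde U_k|=\psi(y^p_k)+o(1).$$
Here the number $\alpha$ and the function $\psi$ are deterministic and bounded, and $\alpha+\psi\ge c$. It follows that
$$EV(x^p,U^p)=-(\alpha+\psi(y^p))\,y^p+O^*(d_t),$$
with the product taken coordinatewise. Then (14) and (16) give (19) for small $\eta$.

If $\mu<0$, take $\tilde U=-y^p/r_t$, $\alpha=1/r_t$ and $\psi(y)=|y|/r_t$, and use (17). In the isotropic case take $\tilde U=U^p$, $\alpha=0$ and $\psi=\sqrt{2/\pi}$.

If $\mu=0$, put
$$X=m^{-1/2}\sum_{j\ne p}\xi_j,\qquad Y=m^{-1/2}\sum_{j\ne p}\xi_jy^j .$$
The $\xi_j$ are independent and centered, so the estimate for $v^{pj}$ in Step 1 yields
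$$E\|\sqrt mF^p-(Xy^p-Y)\|=O^*(d_t).$$
By (14), $E\langle Y,y^p\rangle^2=o(1)$, $E\|Y\|^2=r_t^2/3+o(1)$, and $\operatorname{Var}\|Y\|^2=o(1)$. Thus $\|Xy^p-Y\|$ differs by $o(1)$ in mean from $\varrho=r_t\sqrt{X^2+1/3}\ge\frac13$. We may therefore take $\tilde U=(Xy^p-Y)/\varrho$.

By (15) and Lindeberg's theorem, $\sqrt3(X,Y_k/r_t)$ tends in law to a pair $(Z,Z')$ of independent standard normal variables, uniformly in $k,t,p$. The second moments of the $\tilde U_k$ are bounded. So the required relations hold with $\alpha=0$ and
$$\psi(y)=E\frac{|Zy/r_t-Z'|}{\sqrt{1+Z^2}}\ge\psi(0)>0 .$$

*Step 3: no point is perturbed often.* Let $N_i(t)$ count the iterations before $t$ in which $i$ is perturbed. If $\mu>0$, set $N_i=0$ instead. We have
$$x^i(t)-y^i(t)=h\sum_{l<t}(\lambda_{il}-\tfrac12)g^i(l)+h\sum_{l<t}\lambda_{il}\big(V(x^i(l),U^i(l))-g^i(l)\big).$$
Each coordinate of the first sum has $O(\sqrt n)$ independent centered terms of size $O(h)$. By Hoeffding's inequality and (8), all these sums are $o(1)$ w.h.p. Put $J_t=o(1)+h\sum_{l<t}d_l$. By (18), up to and including the stopping time,
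$$d_t\le CJ_t+Ch\max_iN_i(t).\tag{20}$$

To bound $N_i$ in the cases of Step 2, let $D_i=\|x^i-b\|^2-\|y^i-b\|^2$. Its increment is
$$2h\lambda\langle x^i-b,V(x^i,U^i)\rangle-h\langle y^i-b,g^i\rangle+O(h^2)=O(h).$$
The conditional mean of this increment is $hO^*(d_t)$ when $i$ is free. When $i$ is perturbed it is at most $-ch$, by (14), (16) and (19). Azuma's inequality and (8) show that w.h.p., for all mobile $i,j$ and all $t$ up to stopping,
$$D_i(t)\le CJ_t-chN_i(t),\qquad D_j(t)\ge-CJ_t\ \text{ if }N_j(t)=0 .$$
Such a $j$ exists because $m-1>t_1$.

If $i$ is perturbed at time $l$, it is the farthest point from $b$. By (14) and (16), this gives $D_i(l)\ge D_j(l)-o(1)$, and so $hN_i(l)\le CJ_l$. Taking the last such $l<t$, we get $hN_i(t)\le CJ_t+h$.

In all four cases, (20) now gives $d_t\le o(1)+Ch\sum_{l<t}d_l$. Gronwall's inequality yields $d_t=o(1)$. Hence w.h.p. the process does not stop before $t_1$. □

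### 4.3. LOCKING NEAR THE VERTICES

Fix a small $\beta>0$, and put $\delta=\beta^3$ and $\tau=4\delta^{-4}$. Here the constants $c,C$, including those in $O(\cdot)$, do not depend on $\beta$. We take $n$ large in terms of $\beta$.

Let $s^i$ be the sign vector of $x^i(0)$. By Hoeffding's inequality, w.h.p., uniformly in $i\neq j$ and $k$,
$$\langle s^i,s^j\rangle=o(1),\qquad\frac1m\sum_ls^l_k=o(1).\tag{21}$$
Likewise, each mobile $i$ has $\langle s^i,b\rangle=o(1)$, and $s^i_kb_k\le0$ for $(\frac12+o(1))n$ indices $k$. At most $2\beta n$ indices have $|b_k|>1-\beta$. Finally, the matrix with rows $s^j$ has operator norm at most $C\sqrt m$. We assume all these properties.

For mobile $i$, define the *gap* of the entry $(i,k)$ as $\gamma_{ik}=1-s^i_kx^i_k\in[0,2]$. By Lemma 3 and (13), w.h.p. $\|x^i(t_1)-s^i\|^2\le2/\tau$ for all mobile $i$.

Call an entry *large* if its gap at time $t_1$ exceeds $\delta$. Each row has at most $\delta^2n/2$ large entries. So at most $\delta n/2$ columns have more than $\delta m$ large entries. The *core* consists of the entries that are not large and are not in one of these columns. Each row has at most $\delta n$ entries outside the core. Each column that meets the core has at most $\delta m$ entries outside it.

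The population is *locked* if all core gaps are at most $\beta$. In that case $\|x^i-s^i\|^2\le\beta^2+4\delta\le2\beta^2$, so no mobile point lies in $A\cup\Gamma$.

**LEMMA 4.** *For sufficiently small fixed $\beta$, w.h.p. the population is locked at all times in $[t_1,t_1+H]$. Here $H=\lfloor e^{(I-C\beta)m}\rfloor$ if $\mu\ne0$. If $\mu=0$, and in the isotropic case, $H=\lfloor e^{c_\beta\sqrt n}\rfloor$ for some $c_\beta>0$.*

*Proof.* We consider only iterations from $t_1$ until the population first unlocks.

*Step 1: forces in a locked population.* Take $r=1$ in (11). The coordinates of $v^{ij}$ are bounded, and $v^{ij}=s^i-s^j+O(\beta)$ in norm for mobile $j$. For a core entry $(i,k)$, we also have $v^{ij}_k=s^i_k-s^j_k+O(\beta)$ for all but $\delta m+1$ indices $j$. By (21),
$$F^i=\bar\xi^is^i+O(\beta),\qquad\frac1m\sum_js^i_kv^{ij}_k=1+O(\beta),\qquad\frac1m\sum_j(v^{ij}_k)^2=2+O(\beta).\tag{22}$$

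With $u=s^i_kU^i_k$, a move changes the gap by
$$\Delta\gamma_{ik}=h\lambda\big(u^-(2-\gamma_{ik})-u^+\gamma_{ik}\big).\tag{23}$$
For a core entry of a free point, (22) gives $u=1+O(\beta)$. Its gap is thus multiplied by $1-h\lambda(1+O(\beta))$.

Let $K_i$ be the set of $k$ such that $(i,k)$ is in the core and $s^i_kb_k\le0$. Then $|K_i|\ge n/3$. For core entries define
$$\bar\gamma_i=\frac1n\sum_{l\in K_i}\gamma_{il},\qquad\Psi_{ik}=\gamma_{ik}^2-\bar\gamma_i .$$
A free move multiplies $\gamma_{ik}^2$ by at most $1-\frac32h\lambda$, and multiplies $\bar\gamma_i$ by at least this factor. Hence the new value satisfies
$$\Psi_{ik}'\le(1-\tfrac32h\lambda)\Psi_{ik}.\tag{24}$$

*Step 2: the farthest-point rule bounds $\bar\gamma_i$.* We have the identity
$$\|s^i-b\|^2-\|x^i-b\|^2=\frac1n\sum_k\gamma_{ik}\,(2-2s^i_kb_k-\gamma_{ik}).\tag{25}$$
The entries outside the core contribute $O(\delta)$, and those in $K_i$ contribute at least $\bar\gamma_i$. Any other summand is at least $-\beta^2$, and is nonnegative unless $|b_k|>1-\beta$. So (25) is at least $\bar\gamma_i-C\beta^3$.

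Let $L=\lfloor m/2\rfloor$ and $\Lambda=4\log(1/\beta)$. The probability that $L$ step lengths sum to less than $\Lambda\sqrt n$ is at most $(\Lambda\sqrt n)^L/L!\le e^{-cm\log m}$. Since $\log H=O(m)$, w.h.p. the following holds throughout the horizon:
$$\text{any } L \text{ consecutive step lengths of a mobile point sum to at least }\Lambda\sqrt n.\tag{26}$$

At time $t$, some mobile point $j$ has been free for the last $\min(L,t-t_1)$ iterations. Its core gaps are at most $\max(\delta,\beta e^{-\Lambda/2})=\delta$, so for this point (25) is at most $C\delta$. The numbers $\|s^i-b\|^2$ agree up to $o(1)$, and $\|x^p-b\|\ge\|x^j-b\|$. It follows that $\bar\gamma_p\le C\beta^3$.

A perturbed move raises $\bar\gamma_p$ by at most $2h$, and a free move does not raise $\bar\gamma_i$. Hence $\bar\gamma_i\le C\beta^3$ for all mobile $i$, up to and including the time of unlocking. Unlocking therefore requires
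$$\Psi_{ik}\ge\beta^2/2\quad\text{for some core entry}.\tag{27}$$
At time $t_1$ we have $\Psi_{ik}\le\delta^2$. It remains to exclude (27).

*Step 3: the cases $\mu\ne0$.* Call an iteration *regular* if $|\bar\xi^p-\mu|\le\beta$ and every coordinate of $F^p$ is within $\beta$ of its conditional mean. By Hoeffding's inequality, an iteration is irregular with conditional probability at most $e^{-c\beta^2m}$.

In a regular iteration, (22) gives $u=\operatorname{sgn}\mu+O(\beta)$ on the core entries of $p$. If $\mu>0$, then (24) follows as before. If $\mu<0$, then (23) gives $h\lambda\le\Delta\gamma_{pk}\le3h\lambda$, whence
$$\Delta\Psi_{pk}\le7\beta h\lambda-h\lambda/3\le-h\lambda/4 .$$
Since $\Psi_{pk}\le\beta^2$, this also implies (24).

Choose an integer $N$, depending only on $\beta$ and $\nu$, such that $e^{Im}m^Ne^{-Nc\beta^2m}\to0$. Then w.h.p. no $L$ consecutive iterations contain $N$ irregular ones.

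By (22), there is a constant $C_1$ such that $|\bar\xi^p|>C_1\beta$ implies $\|F^p\|\ge\beta$. By (5), w.h.p. this happens in all of $H=\lfloor e^{(I-(C_1|\theta|+1)\beta)m}\rfloor$ iterations. Then $|U^p_k|\le C/\beta$, so even an irregular iteration raises $\Psi_{ik}$ by at most $Ch/\beta$.

Apply (24) and (26) to the last $\min(L,t-t_1)$ iterations. We obtain
$$\Psi_{ik}(t)\le\max\big(\delta^2,\ \beta^2e^{-\frac32(\Lambda-Nh)}\big)+CNh/\beta<\beta^2/2 .$$

*Step 4: the case $\mu=0$ and the isotropic case.* Write $U^p=G/\|G\|$. Here $G=\sqrt mF^p$ if $\mu=0$, and $G$ is a standard Gaussian vector in the isotropic case. All estimates are conditional on a locked population.

Let $\mathcal G=\{\|G\|\ge\frac14\}$. We claim that
$$P(\mathcal G^c)\le4e^{-c\sqrt n}.\tag{28}$$
For a Gaussian vector this is standard. If $\mu=0$, put $G'=m^{-1/2}\sum_{j\ne p}\xi_js^j$. Then $\langle G,G'\rangle$ is a quadratic form in $\xi$ with matrix $(\langle v^{pj},s^l\rangle/m)_{j,l}$, and its mean is $-\frac13+O(\beta)$.

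The matrix with rows $v^{pj}$ has Frobenius norm at most $C\sqrt{mn}$, and the sign matrix has operator norm at most $C\sqrt m$. So the matrix of the form has Frobenius norm at most $Cn^{-1/2}$. The same bound holds for the form $\|G'\|^2$, whose mean is at most $\frac13$. By (12), with probability at least $1-4e^{-c\sqrt n}$ we have $|\langle G,G'\rangle|\ge\frac14$ and $\|G'\|\le1$. This proves (28).

In both cases $Ee^{zG_k}\le e^{Cz^2}$ for all real $z$, and $E\|G\|^2\le C$. For a core entry, $P\{s^p_kG_k\le-0.1\}\ge0.4$. When $\mu=0$, this follows from (22) and the Berry–Esseen theorem. Together with (28) and Markov's inequality for $\|G\|^2$, these facts give
$$E[e^{|U^p_k|};\mathcal G]\le C,\qquad E[(s^p_kU^p_k)^-;\mathcal G]\ge c .$$
By (23),
$$E[\Delta(\gamma_{pk}^2);\mathcal G]\le C\beta h,\qquad E[\Delta\bar\gamma_p;\mathcal G]\ge(c-\beta)h .$$
Combine this with (24) for the free points. For small $\beta$, every core entry satisfies
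$$E[\Delta\Psi_{ik};\mathcal G]\le-\beta^2h/8\quad\text{whenever }\Psi_{ik}\ge\beta^2/4 .$$
Moreover, $|\Delta\Psi_{ik}|\le8h(1+|U^i_k|)$.

We finish with the exponential drift argument of Hajek [5] (see also [10]). Choose $\kappa>0$ small in terms of $\beta$. The inequality $e^z\le1+z+z^2e^{|z|}$ shows that $E[e^{\kappa\Delta\Psi_{ik}/h};\mathcal G]$ is at most $1-\kappa\beta^2/8+C\kappa^2\le1$ when $\Psi_{ik}\ge\beta^2/4$. It is at most $C$ in every locked population.

Stop the process $e^{\kappa\Psi_{ik}/h}$ at unlocking, and set it to zero if $\mathcal G$ fails before then. Its expectation grows by at most $Ce^{\kappa\beta^2/(4h)}$ per iteration. By Markov's inequality, (27) occurs at an unlocking within $H$ iterations with probability at most
$$4He^{-c\sqrt n}+Cmn(H+1)e^{-\kappa\beta^2\sqrt n/4}.$$
By (8), this tends to zero for $H=\lfloor e^{\kappa\beta^2\sqrt n/8}\rfloor$ and small $\kappa$. □

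### 4.4. SEPARATION FROM RANDOM SEARCH

**THEOREM 2.** *Fix $\nu\in(0,1)$ and $0<\varepsilon<\frac12$, and let $n\to\infty$ with $m\ge n+1$ and $\log m=o(\sqrt n)$. Pure random search finds a global minimizer of the smooth function (10) in at most $3mn$ expected evaluations. From a uniform start, with probability tending to one:*

1. *if $\nu\ne1/\sqrt2$, the modified EM has $T\ge e^{(I(\nu)-o(1))m}$;*
2. *if $\nu=1/\sqrt2$, it has $T\ge e^{c\sqrt n}$ for an absolute constant $c>0$;*
3. *the isotropic variant also has $T\ge e^{c\sqrt n}$.*

*Proof.* The claim about random search is the volume estimate after (10).

The law of the run on $f_0$ is invariant under reflection of any coordinate. Hence $P\{x^i(t)\in A\}\le2^{-k_0}\le1/(mn)$ for all $i$ and $t$. So the probability that any point, including $b$, visits $A$ by time $t_1$ is at most $(t_1+1)/n\to0$.

By Lemma 4, w.h.p. no point visits $A$ in the next $H$ iterations either. On this event the run on $f$ is identical and sees only values of at least $\frac12$. In the first case, $\beta$ can be taken arbitrarily small. □

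The theorem does not depend on whether the method converges. The one-step reachability asserted in [2, Lemma 1] is not available for $n\ge2$, since a move in $[-1,1]^n$ has Euclidean length at most 2. For the isotropic variant, however, convergence has a short proof. So the lower bound persists after convergence has been secured.

**PROPOSITION 1.** *Fix $n$ and $m\ge2$. If $B^*_\varepsilon\subset[-1,1]^n$ contains a ball, then for the isotropic variant $ET$ is finite and bounded uniformly over all starts.*

*Proof.* Let the ball have center $z$ and radius $r$ in the norm $\|\cdot\|$, and suppose that it contains no point. By (4) there is a vector $w$ with all $|w_k|\le1$ and $V(x^p,w)=z-x^p$. The choice $U^p=w/\|w\|$, $\lambda=\|w\|$ moves $x^p$ to $x^p+h(z-x^p)$. This reduces its distance to $z$ by at least $hr$.

The move is Lipschitz in $(U^p,\lambda)$, uniformly in $x^p$. So, with a probability bounded below independently of the population, the reduction is at least $2hr/3$ while the other points move by at most $hr/3$ in total. Then $\sum_i\|x^i-z\|$ drops by at least $hr/3$.

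This sum never exceeds $2m$. Hence every block of $\lceil6m/(hr)\rceil+1$ iterations reaches the ball with probability bounded below. □

### 4.5. COMPUTATIONAL CONSIDERATIONS

Formula (1) gives $e^{-I(1/4)}\approx0.510$ and $e^{-I(1/2)}\approx0.887$.

By Theorem 1, adding points increases the worst-case expected time in dimension one exponentially whenever $v<1-e^{-I(\nu)}$. For $\nu=1/4$ this happens even if 48% of the interval is $\varepsilon$-optimal. For $\nu=1/2$, which maximizes the bound in [2], it happens at 11%. For fixed $v$ these expectations are driven by rare starts.

Theorem 2 describes almost all runs. With $\nu=1/4$, $m=n+1$ and $n$ large, it compares at most $3n(n+1)$ expected evaluations of random search with at least $1.9^n$ iterations of EM.

The critical value is $1/\sqrt2$ because one random number sets both the size and the sign of a multiplier. Only the small multipliers are reversed, so more than half of them must be reversed to make the mean zero.

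## 5. Conclusion

For the modified EM without local search, the rate $I(\nu)$ determines the exponential cost of a large population in dimension one. The same rate gives a lower bound for typical runs on a high-dimensional plateau. Choosing $\nu=1/\sqrt2$ removes the first obstruction. Neither that choice nor an isotropic direction makes the method competitive with random search on the plateau.

The high-dimensional example uses the rule of [2] that points of equal value repel each other, and we do not claim that its exponents are optimal. It remains to determine the true order at $\nu=1/\sqrt2$, and whether a similar locking occurs for functions without plateaus.
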